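# A Weak Competitor Restores a Finite Curing Threshold for Epidemic Prevalence on Heavy-Tailed Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—On a random network with heavy-tailed degrees, a single SIS epidemic stays endemic under every uniform curing rate. We show that a mutually exclusive competitor changes this. We study the exact stochastic dynamics on $n$-node configuration models that have a giant component and whose degree distribution has a finite mean but no exponential moment. The competitor may have any fixed positive spreading and recovery rates. It starts from randomly placed carriers whose expected number tends to infinity, however slowly. A finite, degree-independent curing rate then makes the prevalence of a given target strain $o(1)$ at any prescribed time between $C\log n$ and $e^{cn}$. This result concerns prevalence, and not the removal of the last carrier. We also show that mean-field theory mispredicts the required rate. If the competitor's effective spreading rate is below an explicit percolation bound and the initial densities are small positive constants, the required rate grows faster than linearly in the spreading rate of the target. Under the same conditions, any fixed number of strains coexist for an exponentially long time on an open set of well separated rates.

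**Index Terms**—Competing epidemics, curing threshold, scale-free networks, multitype contact process, coexistence.

## I. Introduction

Diseases, malware and products often compete for the same hosts, and a host that carries one of them is unavailable to the others. An operator who wants to suppress a harmful strain seldom knows the contact network well enough to treat its hubs separately. It is therefore important to know what can be achieved by curing all nodes at the same rate.

Chen, Huang, Zhang and Zhu [1] studied this question for two susceptible-infected-susceptible (SIS) strains in the degree-based mean-field approximation. Let strain $i$ have spreading rate $\zeta_i$, controlled recovery rate $\delta_i$, and effective spreading rate (ESR) $\psi_i=\zeta_i/\delta_i$. In their model, strains with different ESRs do not coexist. Apart from borderline cases, strain 2 disappears exactly when

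$$\delta_2>\zeta_2\min\{1/\psi_1,\ \langle k^2\rangle/\langle k\rangle\}.\tag{1}$$

Their curing strategies rest on such finite bounds and are intended for scale-free networks.

On these networks, however, the approximation is unreliable. A hub of degree $k$ and its neighbors reinfect one another for a time exponential in $k$. As a result, no finite uniform curing rate suppresses a single strain, even when $\langle k^2\rangle<\infty$ [2]–[5]. It is thus unclear whether any bound like (1) holds for the stochastic process.

We prove that a finite bound does exist, and that it is created by the competition. Each time a hub of degree $k$ recovers, the competitor can occupy it within a time of order $1/k$. This interrupts the cycle of reinfections. The competitor therefore acts as an intervention aimed at the hubs, although nobody has located them.

Our contributions, under the degree assumptions (2) below, are the following.

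1. We prove that every competitor with fixed positive rates restores a finite curing threshold for the prevalence of the other strains (Theorem 1). A diverging number of random initial carriers suffices, even if all remaining nodes start with the other strains.
2. We prove that any fixed number of strains coexist on an open set of well separated rates, from small positive initial densities (Theorem 2). The leading ESR must satisfy a percolation condition, and the others can be arbitrarily small.
3. Under the same conditions on the leading ESR and the initial densities, we deduce that the threshold is superlinear in $\zeta_2$ (Corollary 1). Hence (1) is wrong by an unbounded factor.

### A. Related Work

Mean-field exclusion results include [1], [6]. For the stochastic process, Neuhauser [7] proved exclusion on lattices with equal recovery rates. Coexistence is known in the weak survival phase on regular trees [8] and on two-scale graphs [9]. Stover [10] gave a survival criterion for unequal recovery rates by discarding blocked infection attempts, a device that we also use.

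For a single strain, a threshold can be restored by curing hubs faster [11], [12] or by penalizing transmission according to degree [13]. Waning immunity does not restore it [14]. Newman [15] observed that when two epidemics with permanent immunity spread one after the other, the first removes the hubs and gives the second a positive threshold. Theorem 1 establishes such an effect for simultaneous SIS epidemics, where no hub is ever removed.

The closest work is by Fernley and Valesin [16], on power-law configuration models. In their process the recovery rates are equal, and one type overwrites the other and evolves autonomously. They rule out coexistence beyond polynomial time when the overwritten type spreads no faster, or when the degree exponent is below 2. For exponents above 2, they prove that this type survives for an exponential time when it spreads fast and its rival spreads slowly. Their exclusion results give complete extinction, whereas ours gives vanishing prevalence. On the other hand, our competitor displaces nobody, is itself obstructed by the target, and may have a far smaller spreading rate.

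Several of our tools are adapted from the single-strain theory. Lemmas 1 and 2 follow the star and hub-to-hub arguments of [2], [3], [17], and Lemma 3 plays the role of the embedded expanders of [5]. Lemma 7 is a discrete-time form of the recursion of Bhamidi, Nam, Nguyen and Sly [5], for a process in which only leaves recover, as in [18]. The main new step is Lemma 6, which extracts independent Poisson protection for the hubs from two strains that depend on each other.

### B. Organization of the Paper

Section II defines the model. Section III studies how one strain moves between nodes of moderately high degree. Section IV proves the curing bound, Section V treats coexistence and the size of the threshold, and Section VI concludes.

## II. Problem Formulation

Let $P$ be a distribution on $\{1,2,\dots\}$. We assume throughout that

$$\langle k\rangle:=\sum_k kP(k)<\infty,\qquad \sum_k k(k-1)P(k)>\langle k\rangle,\qquad \sum_k e^{ck}P(k)=\infty\ \ \forall c>0.\tag{2}$$

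The middle sum may be infinite. Every power law with exponent above 2 that yields a giant component satisfies (2).

The network $G_n$ is the configuration model. Its $n$ nodes receive independent degrees $d_v$ with law $P$, one degree is increased by one if the sum is odd, and the half-edges are paired uniformly. Loops and multiple edges are kept. We write *whp* for "with probability tending to one as $n\to\infty$."

Let $Q(k)=kP(k)/\langle k\rangle$. Let $\mathbb T$ be the random tree with independent degrees, of law $P$ at the root and $Q$ elsewhere. We use local convergence [19, Ch. 4]: for each radius, the empirical distribution of the balls of that radius in $G_n$ converges in probability to the law of the ball around the root of $\mathbb T$.

Each node is susceptible or carries exactly one of $m$ strains. A carrier of strain $i$ infects susceptible neighbors at rate $\zeta_i>0$ per edge. It recovers at rate $\delta_i=\gamma_i+u_i>0$, where $\gamma_i$ is the natural recovery rate and $u_i$ is the curing effort. The rates do not depend on $n$.

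Initially, each node carries strain $i$ with probability $p_i$, independently of the other nodes and of $G_n$. The *prevalence* $\bar I_i(t)$ is the fraction of nodes that carry strain $i$ at time $t$.

**Definition 1.** Strain $i$ *persists* if, for some $c>0$, whp $\bar I_i(t)\ge c$ for all $t\in[0,e^{cn}]$.

We construct the process from independent Poisson processes. Each node has *$i$-recovery marks* at rate $\delta_i$, and each edge has *$i$-arrows* at rate $\zeta_i$ in each direction. The *marks at $v$* are the recovery marks of $v$ and the arrows into $v$. An *infection path* of strain $i$ moves forward in time, follows $i$-arrows, and avoids $i$-recovery marks.

## III. Network Structure and Spreading Analysis

### A. Transmission Between Two Stars

**Lemma 1.** For each $\psi>0$ there are $c,L_0>0$ such that, whenever $L\ge L_0$ and $1\le\ell\le cL$, some $\tau>0$ has the following property. Consider the union of a path of length $\ell$ from $y$ to $x$ and two stars with $L$ leaves centered at $y$ and $x$. These parts may overlap. Run a single strain on this graph from $y$, with recovery rate $\delta$ and ESR at least $\psi$. Then $x$ is infected at time $\tau/\delta$ with probability at least $1/5$.

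*Proof.* By rescaling and monotonicity, take $\delta=1$ and spreading rate $\psi$. Put $\beta=(1-e^{-\psi/2})/4$, and call a star *lit* if at least $\beta L$ leaves are infected. The constants $c_1,c_2$ depend only on $\psi$, and $o(1)$ refers to $L\to\infty$.

Suppose that a star is lit at time $t$. Except with probability exponentially small in $L$, at least $L/3$ leaves have no recovery mark in $[t,t+1]$, and at least $\beta L/3$ of these are infected at time $t$. Use only the latter to infect the center.

During a total healthy time of $1/2$, the center would be infected a Poisson number of times with mean at least $\psi\beta L/6$. Every infection but the first needs a new recovery mark. Thus, up to another exponentially small probability, the center is infected for at least half of the interval. It then infects each of the $L/3$ leaves independently with probability at least $4\beta$. This proves the first of three facts.

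- (a) A star lit at $t$ is lit at $t+1$ with probability at least $1-e^{-c_1L}$.
- (b) If the center is infected at $t$, the star is lit at $t+1$ with probability at least $e^{-1}-o(1)$.
- (c) If the star is lit at $t$, its center is infected at $t+1$ with probability $1-o(1)$.

For (b), require that the center has no recovery mark and repeat the last step above. For (c), note that in the last $L^{-1/2}$ time units the center receives an arrow from an infected leaf, and has no recovery mark, with probability $1-o(1)$.

Now use (c), cross one edge of the path per time unit, and use (b). This shows that if the star of $y$ is lit at $t$, the star of $x$ is lit at $t+\ell+2$ with probability at least $c_2^{\ell+2}$.

Put $N=\lceil c_2^{-\ell-2}\rceil$ and $\tau=N(\ell+2)+2$. For small $c$, the probability that a lit star becomes unlit between two consecutive integer times before $\tau$ is at most $2\tau e^{-c_1L}=o(1)$. Light the star of $y$ at time 1, make $N$ successive attempts, and finish with (c). The success probability is at least $e^{-1}(1-e^{-1})-o(1)>1/5$. ∎

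### B. Relay Structure

Given integers $K,L,\ell$, call a node *small* if its degree is at most $K$, and *large* otherwise. Let $O$ be a set of small nodes, called *open*.

A *relay* is an open node of degree exactly $K$ that is adjacent to at least $L$ other open nodes. A *leg* of a relay $x$ is a self-avoiding path of $\ell$ edges through open nodes from $x$ to another relay, its *end*. When we say that $x$ has several legs, we require them to be disjoint apart from $x$.

Let $W_0(O)$ be the set of relays. Let $W_{r+1}(O)$ be the set of relays that have 300 legs ending in $W_r(O)$. These sets decrease in $r$.

In a rooted tree we use a version that involves only descendants. A node has *level* 0 if it is open, has degree $K$, and has at least $L$ open children. It has level $r+1$ if it also has 300 downward legs ending at nodes of level $r$. A node of level $r$ belongs to $W_r(O)$.

**Lemma 2.** Let $\psi>0$, and let $\theta_k\in(0,1]$ satisfy

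$$\log\theta_k=o(k),\qquad \sum_k(k-1)Q(k)\theta_k>1.\tag{3}$$

There are $K$ with $P(K)>0$, and $L$ and $\ell\ge2$ admissible in Lemma 1, with the following property. Open the small nodes of $\mathbb T$ independently, those of degree $k$ with probability at least $\theta_k$. Then, for every $r$, an open node of degree $K$ has level $r$ with probability at least $1/2$.

*Proof.* By monotonicity, assume that the probabilities equal $\theta_k$. Choose $k_*$ with $\mu:=\sum_{k\le k_*}(k-1)Q(k)\theta_k>1$. By (2) and (3), there is a sequence $K\to\infty$ along which $Q(K)\theta_K=e^{-o(K)}$.

Let $L=\lceil \frac K2\sum_{k\le k_*}Q(k)\theta_k\rceil$, and let $\ell\ge2$ be minimal with $\mu^{\ell-1}Q(K)\theta_K\ge1$. Then $\ell=o(L)$, so Lemma 1 applies for large $K$. An open node of degree $K$ has level 0 with probability tending to one as $K\to\infty$.

Assume the claim for $r$, and let $w$ be a child of the node. Count the nodes $\ell-1$ generations below $w$ whose strict ancestors, up to and including $w$, are open and have degree at most $k_*$. This is a generation of a branching process with bounded offspring and mean $\mu$. By the second moment method, the count is at least $\mu^{\ell-1}/2$ with probability at least some $c>0$ independent of $K$ and $r$.

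Each counted node independently has level $r$ with probability at least $Q(K)\theta_K/2$. Hence a suitable leg passes through $w$ with probability at least $c(1-e^{-1/4})$, independently over at least $K-1$ children. The probability of having 300 such children tends to one with $K$, uniformly in $r$. This closes the induction for large $K$. ∎

**Lemma 3.** Given $K$ and $\ell$, there is $\alpha>0$ such that whp the following holds for all $O$. If $A$ is a set of at most $\alpha n$ relays, each with 30 specified legs, then these legs have at least $27|A|$ distinct ends.

*Proof.* Put $\eta=1/(60\ell+2)$. Let $s\le n/(4K^2)$ and $f=\lceil(1+\eta)s\rceil$. Among the half-edges of $s$ small nodes, there are at most $(2K^2s)^f$ choices of $f$ disjoint pairs. Each choice occurs with probability at most $(2/n)^f$. The expected number of sets of $s$ small nodes that span at least $f$ edges is therefore at most

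$$(en/s)^s(4K^2s/n)^f\le[C(s/n)^\eta]^s .$$

For small $\alpha$, the sum over $1\le s\le(30\ell+1)\alpha n$ tends to zero.

The union $\Gamma$ of the specified legs has $v(\Gamma)\le(30\ell+1)|A|$ nodes, and hence at most $(1+\eta)v(\Gamma)$ edges. In $\Gamma$, the nodes of $A$ have degree at least 30, and every node of degree one lies in the set $B$ of ends. Thus

$$28|A|-|B|\le\sum_{v\in\Gamma}(\deg_\Gamma v-2)\le2\eta\, v(\Gamma)\le|A|.\qquad∎$$

### C. Spreading in the Presence of Fast Strains

Fix a strain $i$ with $\psi_i\ge\psi$, and a set $\mathcal F$ of other strains, called *fast*. Take the constants from Lemmas 1–3 and put $T=\tau/\delta_i$. *Period $s$* is the interval $[sT,(s+1)T)$.

An $i$-arrow into $v$ is *clear* if, for each $j\in\mathcal F$, there is an earlier $j$-recovery mark at $v$ in the same period, with no $j$-arrow into $v$ in between. At the time of a clear arrow, $v$ carries no fast strain.

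To a leg from $x$ to $y$, attach stars of $L$ open neighbors at both relays. The leg *transmits in period $s$* if this graph contains an infection path of strain $i$ from $(y,sT)$ to $(x,(s+1)T)$ that uses only clear arrows. This event depends only on the marks of that period at no more than $2L+\ell+1$ nodes.

At time $u$ into a period, a small node has had no $j$-recovery mark in that period with probability $e^{-\delta_ju}$. Its latest $j$-mark is an arrow with probability at most $K\psi_j$. So the expected number of unclear $i$-arrows into it during the period is at most $K\psi_i\sum_{j\in\mathcal F}(\delta_i/\delta_j+K\tau\psi_j)$. By Lemma 1, each leg transmits with probability at least $1/6$ provided that

$$(2L+\ell+1)K\psi_i\sum_{j\in\mathcal F}\Big(\frac{\delta_i}{\delta_j}+K\tau\psi_j\Big)\le\frac1{30}.\tag{4}$$

**Lemma 4.** Assume (4), and fix a graph with the property in Lemma 3, a set $O$ and a period. Let $A$ be a nonempty set of at most $\alpha n$ relays, each with 30 legs ending in a set $Z$. With probability at least $1-e^{-c_0|A|}$, at least $3|A|$ nodes of $Z$ are ends of transmitting legs from $A$. Here $c_0\in(0,1)$ depends only on $K$ and $\ell$.

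*Proof.* Choose $N=27|A|$ distinct ends and one leg for each. The number $X$ of these legs that transmit has mean at least $4.5|A|$.

The event for an end $y$ involves only nodes within distance $\ell+1$ of $y$ in the subgraph of small nodes. The events therefore split into $\chi\le K^{2\ell+3}$ classes, each consisting of independent events. The form of Hoeffding's inequality in [20] gives $\mathbb P(X\le\mathbb EX-u)\le\exp(-2u^2/(\chi N))$. Take $u=1.5|A|$. ∎

## IV. Curing Strategy Design

In Sections IV-A to IV-C there are two strains. We fix $\zeta_1,\delta_1,\zeta_2$ and take $\delta_2$ large. The initial probabilities may depend on $n$, subject to $np_1\to\infty$.

We apply Section III with $i=1$, $\psi=\psi_1$, $\mathcal F=\{2\}$ and $\theta_k=1$. All small nodes are open, and we write $W_r$ for $W_r(O)$. The constants $K,L,\ell,\tau,T,\alpha,c_0$ do not depend on strain 2, and (4) holds for large $\delta_2$. Put $c_*=c_0\alpha/2$.

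### A. Presence of the Competitor

Let $H$ be the largest set of relays in which every member has 30 legs ending in $H$. It exists because this property is preserved by unions.

**Lemma 5.** On the event of Lemma 3, the following hold for large $n$.

1. For each fixed $r\ge2/\alpha$, we have $|W_r\setminus H|\le2n/r$.
2. Fix an integer $a\ge1$. Uniformly over sets $A\subseteq H$ with $|A|\ge a$, and integers $s$ with $3^sp_1\ge1$ and $sT\le e^{c_*n}$,
$$\mathbb P(\text{no node of }A\text{ carries strain 1 at time }sT\mid G_n)\le C_0e^{-c_0a}+o(1),$$
where $C_0$ depends only on $c_0$.

*Proof.* 1) Choose $r'<r$ with $|W_{r'}\setminus W_{r'+1}|\le n/r$. For each node of $W_{r'+1}$, specify 300 legs ending in $W_{r'}$. Delete $W_{r'}\setminus W_{r'+1}$ from $W_{r'}$, and then repeatedly delete any node with at least 30 specified legs ending at deleted nodes.

If $b=\lceil n/r\rceil$ further nodes were deleted, Lemma 3 applied to the first $b$ of them would give $27b\le2b$. So at most $2n/r$ nodes are deleted in all. The remaining set lies in $H$, and $W_r\subseteq W_{r'}$.

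2) Take $A_s\subseteq A$ of size $a$, and work backward in time. Given $A_u$, apply Lemma 4 in period $u-1$. This gives a set $A_{u-1}\subseteq H$ of ends of transmitting legs from $A_u$, of size $\min(3|A_u|,\lfloor\alpha n\rfloor)$. Different periods are independent, so some step fails with probability at most

$$\sum_{g\ge0}e^{-c_03^ga}+se^{-c_0\lfloor\alpha n\rfloor}.$$

If no step fails and $A_0$ contains an initial carrier of strain 1, then $A$ contains a carrier at time $sT$. The set $A_0$ is independent of the initial states and has size $\min(3^sa,\lfloor\alpha n\rfloor)$. It misses all initial carriers with probability at most $e^{-a}+e^{-p_1\lfloor\alpha n\rfloor}$. ∎

### B. Protection of the Large Nodes

The marks that let strain 2 spread also obstruct strain 1. To separate these two roles, we reveal only a coarse version of them.

Assume $\delta_2\ge\max(\delta_1,1/T,2)$, and divide each period into *slots* of length $h=T/\lfloor\delta_2T\rfloor$. Then $1\le\delta_2h\le2$ and $h\le1$. Color each 2-recovery mark red or blue by a fair coin. A small node is *flagged* in a slot if a 2-arrow enters it, or if an independent coin with success probability $\sqrt h$ succeeds.

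Let $o$ be a uniformly chosen node. Let $\mathcal G$ be the $\sigma$-field generated by $G_n$, $o$, the flags, and the red marks at small nodes. Given $\mathcal G$, the marks of different node-slot pairs are still independent. Moreover, a slot of a small node contains a 2-arrow with conditional probability at most $K\zeta_2\sqrt h$, even if it is flagged.

Put $M=\lceil h^{-1/4}\rceil$. A 1-arrow is clear if the $M$ slots before its own lie in the same period and contain a blue mark, and none of these $M+1$ slots contains a 2-arrow into the node. Given $\mathcal G$, the expected number of unclear 1-arrows into a small node in a period is thus at most

$$K\zeta_1\big[Mh+Te^{-M/2}+T(M+1)K\zeta_2\sqrt h\big].$$

This tends to zero as $\delta_2\to\infty$. For large $\delta_2$, every leg and period therefore satisfy

$$\mathbb P(\text{the leg transmits}\mid\mathcal G)\ge1/6\quad\text{almost surely.}\tag{5}$$

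Fix times $t_n\le e^{c_*n}$ with $t_n-T\log(1/p_1)\to\infty$. Let slot 0 contain $t_n$, and let slot $j$ lie $j$ slots earlier.

Fix positive integers $R,J,r$. Whp the ball of radius $R+(J+r)\ell+3$ around $o$ is a tree. We work on this event and root the tree at $o$. For a node $v$ of depth at most $R$, a *source* of $v$ is a child of level $J+r$. Let $N_v$ be the number of its sources, and put $n_v=\lfloor N_v/2\rfloor$.

**Lemma 6.** There is $\nu>0$, depending only on $P,\zeta_1,\delta_1$, such that the following holds under (4) and (5). For each large node $v$ of depth at most $R$, one can select a set $\Pi_v$ of 1-arrows into $v$ in slots $0,\dots,R$ with these properties.

1. Given $G_n$ and $o$, the times of the sets $\Pi_v$ form independent Poisson processes of rates $\nu n_v$. They are independent of the flags, the red marks, and all recovery marks and 2-arrows at large nodes.
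2. Given $R$ and $\varepsilon>0$, one can choose $J$ and $r$ so that, with probability at least $1-\varepsilon-o(1)$, every selected arrow leaves a carrier of strain 1.

*Proof.* Let $w$ be a source of a large node $v$. Specify 300 downward legs from $w$ to nodes of level $J+r-1$, and continue in the same way for $J$ generations. Form all stars from children.

For a period $s$, let $Z_0=\{w\}$. Let $Z_{g+1}$ consist of the ends of those specified legs from $Z_g$ that transmit in period $s-g-1$. Define

$$F_{w,s}=\{|Z_J|\ge2^J\}\cap\{w\text{ has no 1-recovery mark in period }s\}.$$

Given $\mathcal G$, the number of transmitting legs of a node is at most 300 and has mean at least 50, by (5). So it is at least 25 with probability at least $1/11$. These numbers are independent, because nodes of one generation use disjoint subtrees and different generations use different periods. Thus $|Z_g|$ dominates a fixed branching process with bounded offspring and mean $25/11>2$. The second moment method gives an absolute constant $q>0$ such that

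$$\mathbb P(F_{w,s}\mid\mathcal G)\ge qe^{-\tau}\quad\text{for all }J.$$

In period $u$, the event $F_{w,s}$ uses only nodes whose depth below $w$ lies in $[g\ell,(g+1)\ell+1]$, where $g=s-u-1$. Since $\ell\ge2$, these ranges are disjoint for distinct $s$ of the same parity. Different sources of large nodes use disjoint sets of nodes, since each is the top of its own component of small nodes in the tree.

Assign $n_v$ sources of $v$ to the even periods and $n_v$ others to the odd periods. Given $\mathcal G$, the events $F_{w,s}$ for all assigned pairs are then independent.

Put $\nu=qe^{-\tau}\zeta_1e^{-\zeta_1T}$. For an assigned pair, suppose that $F_{w,s}$ occurs and that period $s$ contains $b\ge1$ arrows of strain 1 from $w$ to $v$. Select all of them with probability

$$\frac{e^{-\nu T}\nu^b}{\mathbb P(F_{w,s}\mid\mathcal G)\,e^{-\zeta_1T}\zeta_1^b}\le1,$$

and in every other case select none. Given $\mathcal G$, the selected arrows form a Poisson process of rate $\nu$ in the period, independently over the pairs. This law does not depend on the flags or the red marks. The construction also uses no recovery marks or 2-arrows at large nodes. Restricting to slots $0,\dots,R$ proves 1).

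On $F_{w,s}$, if $Z_J$ contains a carrier of strain 1 at time $(s-J)T$, then $w$ carries strain 1 throughout period $s$. The set $Z_J$ depends only on marks after $(s-J)T$, and $3^{s-J}p_1\to\infty$. By Lemma 5, the probability that $F_{w,s}$ occurs, $Z_J\subseteq H$, and $Z_J$ contains no such carrier is at most $C_0e^{-c_02^J}+o(1)$.

The number of relevant pairs is at most $R+1$ times the size of the ball of radius $R+1$ around $o$. This bound is tight in $n$ and does not involve $J$ or $r$. For large $J$, the total error is therefore at most $\varepsilon/2+o(1)$.

Finally, each $Z_J$ lies in $W_r$ and within distance $R+1+J\ell$ of $o$. For every $k$, a set $A$ has at most $k|A|+\sum_vd_v\mathbf 1\{d_v>k\}$ neighbors. Iterate this bound, using $\langle k\rangle<\infty$ and $|W_r\setminus H|\le2n/r$. For large $r$, it shows that $o$ lies within that distance of $W_r\setminus H$ with probability at most $\varepsilon/2+o(1)$. This proves 2). ∎

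### C. Tracing the Target Strain

A time in a slot is *exposed* for a large node $v$ if no arrow of $\Pi_v$ has arrived since the later of the start of the slot and the last recovery mark of either strain at $v$. On the event in Lemma 6(2), $v$ can be susceptible only at exposed times.

For each node $v$ of depth at most $R$ and each slot $j\le R$, define a set $D_{v,j}$ of neighbors as follows.

- If $v$ is large, $D_{v,j}$ consists of the neighbors that send it a 2-arrow at an exposed time of the slot.
- If $v$ is small, $D_{v,j}$ consists of all its neighbors when $v$ is flagged, and is empty otherwise.

Call $v$ *clean* in slot $j$ if it has a red mark there and $D_{v,j}=\emptyset$. Given the rooted graph, these data are independent over $(v,j)$ and identically distributed in $j$, by Lemma 6(1). Extend them to all $j\ge0$ by independent copies.

Put $\lambda=\sqrt h+K\zeta_2h$, and take $\delta_2$ so large that $\lambda\le1/2$. Set

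$$\lambda_v=\lambda\ \text{ for small }v,\qquad \lambda_v=\min\Big(\lambda,\frac{5\zeta_2}{\nu n_v}\Big)\ \text{ for large }v.\tag{6}$$

The data have two properties.

- **(P1)** There is a random variable $\rho_{v,j}$, determined by the pair's marks and with mean at most $\lambda_v$, given which the neighbors belong to $D_{v,j}$ independently with probability $\rho_{v,j}$.
- **(P2)** The node $v$ is clean with probability at least $\frac13e^{-3d_v\lambda_v}$.

To check them, note that a slot contains a red mark with probability $b\ge1-e^{-1/2}>1/3$. For small $v$, take $\rho_{v,j}$ to be the indicator of the flag. Both properties follow.

For large $v$, let $X$ be the total exposed time. Exposure begins at the start of the slot or at a recovery mark, hence on average at most $1+(\delta_1+\delta_2)h\le5$ times. Each beginning contributes at most $1/(\nu n_v)$ on average. Since also $X\le h$, we get $\zeta_2\mathbb EX\le\lambda_v$. So (P1) holds with $\rho_{v,j}=1-e^{-\zeta_2X}$. By Jensen's inequality, applied conditionally on a red mark, $v$ is clean with probability at least $b\exp(-d_v\zeta_2\mathbb EX/b)$. This gives (P2).

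Cut the tree at depth $R$. A *step in slot $j$* goes from $v$ to a child in $D_{v,j}$. Let $U_0$ consist of the root and all nodes reached from it by steps in slot 0. Obtain $U_j$ from $U_{j-1}$ in two stages.

1. Add all nodes reached from $U_{j-1}$ by successive steps in slot $j$.
2. Remove each $v\in U_{j-1}$ that has no child in $U_{j-1}$, is clean in slot $j$, and does not belong to $D_{u,j}$ for its parent $u$. For the root, omit the last condition.

Each $U_j$ contains the ancestors of its members, and the update is increasing in $U_{j-1}$. Let $\sigma=\min\{j:U_j=\emptyset\}$. Let $S_v$ be the mean of $\sigma$, given the graph, when the process is run on the subtree with root $v$.

**Lemma 7.** With the product taken over the children of $v$ in the cut tree,

$$S_v\le6e^{3d_v\lambda_v}\prod_w(1+2\lambda_vS_w).\tag{7}$$

*Proof.* By induction on the height, assume that all $S_w$ are finite. Run the process on the subtree of $v$ without ever removing $v$. Let $Y_j$ be its part strictly below $v$, with $Y_{-1}=\emptyset$.

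The part of $Y_j$ in the subtree of a child $w$ alternates between empty and nonempty spells. An empty spell has mean length at least $1/\lambda_v$. A nonempty spell starts as a copy of the process on that subtree.

When this copy would end, it is instead continued from $\{w\}$ with probability at most $\lambda_v$. By monotonicity, each continuation takes mean time at most $S_w$ to reach the next possible ending. A nonempty spell thus has mean length at most $S_w/(1-\lambda_v)\le2S_w$. The probability that this part is empty therefore converges to a limit of at least $(1+2\lambda_vS_w)^{-1}$.

Given $(\rho_{v,j})_{j\ge0}$, the parts belonging to different children are independent. Their conditional probabilities of being empty are decreasing functions of these independent variables. Such functions are positively correlated, by Harris's inequality. Hence

$$\liminf_{j\to\infty}\mathbb P(Y_j=\emptyset)\ge\prod_w(1+2\lambda_vS_w)^{-1}.$$

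Call $j\ge0$ a *renewal* if $Y_{j-1}=\emptyset$ and $v$ is clean in slot $j$. Then $Y_j=\emptyset$, so the gaps between renewals, counted from $-1$, are i.i.d. By (P2) and the elementary renewal theorem, their mean is at most $3e^{3d_v\lambda_v}\prod_w(1+2\lambda_vS_w)$. The time $\sigma$ is the first renewal with $j\ge1$, so it comes no later than the second renewal. ∎

### D. Bound on the Control Effort

We can now prove the main result.

**Theorem 1.** Assume (2), and fix any $\zeta_1,\delta_1,\zeta>0$. There are $\delta^*<\infty$ and $c,C>0$ with the following property. Let $m\ge2$, and suppose that

$$\zeta_i\le\zeta\quad\text{and}\quad\gamma_i+u_i\ge\delta^*\qquad\text{for }i=2,\dots,m.$$

Let the initial probabilities depend on $n$ in any way such that $np_1\to\infty$. If $t_n\le e^{cn}$ and $t_n-C\log(1/p_1)\to\infty$, then

$$\sum_{i=2}^m\bar I_i(t_n)\to0\ \text{ in probability},\qquad\text{and}\qquad \bar I_1(t_n)\ge c\ \text{ whp}.$$

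In particular, this holds whenever $C\log n\le t_n\le e^{cn}$.

*Proof.* *Step 1: Reduction to two strains.* Compare the process with one in which strains $2,\dots,m$ are merged into a single strain with rates $(\zeta,\delta^*)$. Obtain the arrows of each original strain by thinning the merged arrows, and its recovery marks by adding to the merged marks. This gives the correct dynamics, because a node carries at most one strain.

Every mark preserves two inclusions. The carriers of strains $2,\dots,m$ are carriers of the merged strain. The carriers of strain 1 in the merged process carry strain 1 in the original one. So it suffices to treat $m=2$ with $\zeta_2=\zeta$ and one large value $\delta_2=\delta^*$. We take $C=T$ and $c\le c_*$.

*Step 2: Averaging the recursion.* Define $\lambda_v$ and $S_v$ on $\mathbb T$, with the sources determined before the tree is cut. We claim that for large $\delta_2$, and all $R,J,r$,

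$$\mathbb ES_v\le7\quad\text{at every depth from }0\text{ to }R.\tag{8}$$

We use induction from depth $R$ upward, with $S_w=0$ at depth $R+1$. Given $d_v=k$, the node has $k-1$ or $k$ children, and their subtrees are i.i.d. Since $\lambda_v\le\lambda$, (7) gives

$$\mathbb E[S_v\mid d_v=k]\le6e^{17k\lambda}.\tag{9}$$

For large $k$ we need a better bound. By Lemma 2, each child is a source with probability at least $q_0=Q(K)/2$. Let $k\ge k_0:=\max(K+1,20/q_0)$ and $B=50\zeta_2/(\nu q_0)$.

If $N_v\ge q_0k/4$, then $n_v\ge q_0k/10$, and so $\lambda_v\le B/k$ by (6). This event contributes at most $6e^{17B}$ to the conditional mean.

The indicator of the complementary event is at most $2^{q_0k/4-N_v}$. For each child $w$,

$$\mathbb E\big[2^{-\mathbf 1\{w\text{ is a source}\}}(1+2\lambda S_w)\big]\le1-q_0/2+14\lambda .$$

If $\lambda\le q_0/200$, the complementary event therefore contributes at most

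$$6e^{3k\lambda}\,2^{q_0k/4}(1-q_0/2+14\lambda)^{k-1}\le6.$$

Thus $\mathbb E[S_v\mid d_v=k]\le6e^{17B}+6$ for all $k\ge k_0$. This bound depends on neither $k$ nor $\delta_2$.

Choose $k_1\ge k_0$ so that $P$ and $Q$ both give mass at most $(12e^{17B}+12)^{-1}$ to $(k_1,\infty)$. Then choose $\delta_2$ so large that all earlier requirements hold and $6e^{17k_1\lambda}\le6.5$. Using (9) for $k\le k_1$, we obtain $\mathbb ES_v\le6.5+0.5$, which is (8).

*Step 3: Prevalence of strain 2.* Suppose that the event in Lemma 6(2) holds and that $o$ carries strain 2 at time $t_n$. Trace its chain of infections backward to time 0. The chain crosses no red mark. If it moves from a node $v$ of depth at most $R$ to a node $w$ in slot $j\le R$, then $w\in D_{v,j}$. We show that $\sigma\ge R$.

Suppose instead that $\sigma<R$. The depth of $U_j$ falls by at most one per slot, so no $U_j$ reaches depth $R$, and the cut has no effect. We claim that at the start of slot $j\le\sigma$ the chain is in $U_j$. This holds for $j=0$, because $U_0$ is closed under steps and under passing to a parent.

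For the same reason, during slot $j\ge1$ the chain stays in the set obtained after stage 1. It cannot enter a node removed in stage 2, since there is no step into that node and none of its children is in the set. It cannot remain at such a node for the whole slot either, because of the red mark. This proves the claim, which contradicts $U_\sigma=\emptyset$.

By Lemma 6, Markov's inequality, local convergence and (8),

$$\limsup_{n\to\infty}\mathbb E\bar I_2(t_n)\le\varepsilon+7/R .$$

Since $R$ and $\varepsilon$ are arbitrary, $\bar I_2(t_n)\to0$ in probability.

*Step 4: Prevalence of strain 1.* Lemma 2, local convergence and Lemma 5(1) give $|H|\ge P(K)n/4$ whp. Let $s=\lfloor t_n/T\rfloor$, and choose $\beta>0$ with $1-2\beta>e^{-c_0}$.

If at most a fraction $\beta$ of $H$ carries strain 1 at time $sT$, then an independent uniform $a$-subset of $H$ misses all carriers with probability at least $(1-2\beta)^a$, for large $n$. By Lemma 5(2), such a small fraction occurs with probability at most $C_0e^{-c_0a}(1-2\beta)^{-a}+o(1)$.

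Letting $a\to\infty$ shows that whp there are at least $\beta P(K)n/4$ carriers at time $sT$. Each independently has no 1-recovery mark in period $s$ with probability $e^{-\tau}$. The second assertion follows for small $c$. ∎

*Remark:* The effort $u_i=\max(0,\delta^*-\gamma_i)$ requires no knowledge of the degrees or states of individual nodes, and it does not grow with $n$. Additional effort cannot lower the limiting prevalence of the target. It is therefore an upper bound on useful effort against that strain, like the fulfilling threshold of [1].

## V. Coexistence and Switching via Curing

Theorem 1 increases $\delta_2$ while $\zeta_2$ stays fixed. If the two rates increase together, the target can survive with an arbitrarily small ESR. It does so by moving through the nodes that a slower competitor has temporarily left free.

### A. Persistence Among Slower and Faster Strains

**Proposition 1.** Fix $m\ge1$, $0<\psi'<\psi''$, $\kappa\in(0,1)$, and $\theta_k\in(0,1]$ satisfying (3). There is $\varepsilon>0$ such that strain $i$ persists under the following conditions.

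- We have $\psi_i\in[\psi',\psi'']$. All $p_j$ are constants at most $\kappa/(2m)$, and $p_i>0$.
- The other strains split into sets $\mathcal F$ and $\mathcal S$. For $j\in\mathcal F$, we have $\psi_j\le\varepsilon$ and $\delta_i\le\varepsilon\delta_j$. For $j\in\mathcal S$, we have $\zeta_j+\delta_j\le\varepsilon\delta_i$.
- For all $k$, we have $(1-\kappa)\prod_{j\in\mathcal S}(1+\kappa+\psi_jk)^{-1}\ge\theta_k$.

*Proof.* Apply Section III with $\psi=\psi'$, and decrease $\alpha$ so that $\alpha\le P(K)\theta_K/15$. Condition (4) holds for small $\varepsilon$.

*Step 1: An independent environment.* For each $j\in\mathcal S$ and each node $v$, define a two-state chain. It is switched on by $j$-arrows into $v$ and by an extra Poisson clock of rate $\kappa\delta_j$. It is switched off by $j$-recovery marks. Start these chains independently in equilibrium. The probability of being on is then $\pi_{j,v}=1-(1+\kappa+\psi_jd_v)^{-1}\ge\kappa/2$.

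To generate the initial state of $v$, draw a uniform label $j\in\{1,\dots,m\}$. If $j\in\mathcal S$ and its chain is on, give $v$ strain $j$ with probability $mp_j/\pi_{j,v}$. If $j\notin\mathcal S$, give it strain $j$ with probability $mp_j$. Otherwise leave it susceptible.

This produces the required initial law, and the initial carriers of strain $i$ are independent of the chains. At all times, a carrier of a strain $j\in\mathcal S$ has its $j$-chain on.

Let $O_s$ be the set of small nodes whose chains are all off throughout period $s$. A leg in $O_s$ that transmits in period $s$ is then obstructed by no strain. Given $G_n$, the set $O_s$ has a product law that does not depend on $s$.

Each chain of a small node jumps at rate at most $K\varepsilon\delta_i$. For small $\varepsilon$, every small node therefore satisfies

$$\mathbb P(v\in O_s)\ge\theta_{d_v},\qquad\mathbb P(v\in O_s\triangle O_{s-1})\le2mK\varepsilon\tau.\tag{10}$$

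*Step 2: The relays change slowly.* Put $r_0=\lceil8/\alpha\rceil$. Given $G_n$, choose $r<r_0$ with $\mathbb E|W_r(O_0)\setminus W_{r+1}(O_0)|\le\alpha n/8$. By Lemma 2 and local convergence, whp the graph also satisfies $\mathbb E|W_r(O_0)|\ge\mathbb E|W_{r_0}(O_0)|\ge5\alpha n$.

Changing one node of $O$ changes $W_r(O)$ and $W_{r+1}(O)$ by at most $K^{r_0\ell+2}$ nodes each. By (10), for small $\varepsilon$ we get $\mathbb E|W_r(O_s)\setminus W_{r+1}(O_{s-1})|\le\alpha n/4$. Apply the bounded differences inequality to the independent trajectories of the nodes. It gives $c_1>0$ such that whp

$$|W_r(O_s)|\ge4\alpha n,\qquad|W_r(O_{s+1})\setminus W_{r+1}(O_s)|\le\alpha n/2\qquad\text{for all }0\le s\le e^{c_1n}.\tag{11}$$

From now on, condition on a graph with the property in Lemma 3 and on chains satisfying (11). This does not affect the marks of strain $i$ or of the strains in $\mathcal F$.

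*Step 3: Backward iteration.* Let $A\subseteq W_r(O_s)$ have size $a=\lfloor\alpha n\rfloor$. If $s\ge1$, at least $a/3$ of its nodes lie in $W_{r+1}(O_{s-1})$, by (11). By Lemma 4, their transmitting legs in period $s-1$ have at least $a$ distinct ends in $W_r(O_{s-1})$, except with probability $e^{-c_0a/3}$. Iterating down to time 0 gives

$$\mathbb P(A\text{ has no carrier of strain }i\text{ at time }sT)\le se^{-c_0a/3}+(1-p_i)^a\le e^{-c_2n}$$

for some $c_2>0$ and all $s\le e^{c_1n}$, after decreasing $c_1$.

Now choose $A$ uniformly at random. For $\beta\le\alpha$, it misses any given set of at most $\beta n$ nodes with probability at least $2^{-\beta n}$, by (11). Hence $\mathbb P(\bar I_i(sT)\le\beta)\le2^{\beta n}e^{-c_2n}$, which is exponentially small for small $\beta$.

Among $\beta n$ carriers, at least $e^{-\tau}\beta n/2$ have no recovery mark in period $s$, again up to an exponentially small probability. A union bound over the periods that start by time $e^{cn}$, for small $c$, completes the proof. ∎

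**Theorem 2.** Assume (2). Let $m\ge2$, and let $\psi>0$ satisfy

$$\sum_k\frac{k(k-1)P(k)}{1+\psi k}>\langle k\rangle,\tag{12}$$

as every sufficiently small $\psi$ does. There is $p^*>0$ with the following property. For every $\varepsilon>0$, there are $\Lambda<\infty$ and pairwise disjoint nonempty open intervals $\mathcal J_1\ni\psi$ and $\mathcal J_2,\dots,\mathcal J_m\subset(0,\varepsilon)$ such that all $m$ strains persist whenever

$$\psi_i\in\mathcal J_i\ \ (1\le i\le m),\qquad\delta_{i+1}\ge\Lambda\delta_i\ \ (1\le i<m),$$

and the $p_i$ are constants in $(0,p^*]$.

*Proof.* Put

$$\theta_k=(1-\kappa)\big(1+\kappa+(\psi+\kappa)k\big)^{-1}(1+\kappa+\kappa k)^{-m}.$$

By (12) and monotone convergence, (3) holds for some $0<\kappa<\min(1,\psi/2)$. Let $p^*=\kappa/(2m)$ and $\mathcal J_1=(\psi-\kappa,\psi+\kappa)$.

Given $\mathcal J_i$, let $\varepsilon_i$ be the constant of Proposition 1 for its closure. Set $\mathcal J_{i+1}=(x/2,x)$, where $x=\min(\varepsilon,\kappa,\varepsilon_1,\dots,\varepsilon_i,\inf\mathcal J_i)$. Finally, take $\Lambda=\max\{1,(2+\psi)/\min_i\varepsilon_i\}$. Proposition 1 then applies to each strain $i$, with $\mathcal S=\{j<i\}$ and $\mathcal F=\{j>i\}$. ∎

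### B. The Switching Threshold

Return to two strains, with $\zeta_1$, $\delta_1$, $p_1$ and $p_2>0$ fixed.

**Definition 2.** Strain 2 is *suppressed* if $\lim_{t\to\infty}\limsup_{n\to\infty}\mathbb E\bar I_2(t)=0$. The *curing threshold* $\delta_c(\zeta_2)$ is the infimum of those $\delta>0$ such that strain 2 is suppressed for every $\delta_2\ge\delta$.

**Corollary 1.** Assume (2).

1. If $p_1=0$, then $\delta_c(\zeta_2)=\infty$ for all $\zeta_2>0$.
2. If $p_1>0$, then $\delta_c(\zeta_2)<\infty$ for all $\zeta_2>0$.
3. If $\psi_1$ satisfies (12) and $p_1,p_2\in(0,p^*]$, then $\delta_c(\zeta_2)/\zeta_2\to\infty$ as $\zeta_2\to\infty$.

*Proof.* Part 1) is the single-strain phenomenon of [3]–[5]. In the present form, it follows from Proposition 1 with $m=1$, small $\kappa$ and $\theta_k=1-\kappa$, together with monotonicity in the initial set. Part 2) follows from Theorem 1, since $t_n$ may tend to infinity arbitrarily slowly.

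For 3), fix $\varepsilon>0$ and a point $x$ in the interval $\mathcal J_2$ of Theorem 2. For large $\zeta_2$, the rate $\delta_2=\zeta_2/x$ exceeds $\Lambda\delta_1$, so strain 2 persists at this rate. Hence $\delta_c(\zeta_2)\ge\zeta_2/x>\zeta_2/\varepsilon$. ∎

*Remark:* In case 3), for large $\zeta_2$, raising $u_2$ takes the network through an interval of coexistence before only strain 1 remains prevalent. The mean-field model has no such interval. Its disease-free regime, in turn, never occurs here from positive initial densities. Indeed, the set of all infected nodes dominates a single strain with rates $\min_i\zeta_i$ and $\max_i\delta_i$, and that strain persists.

## VI. Conclusion

On configuration models satisfying (2), uniform curing cannot suppress an isolated SIS strain. It can do so in the presence of any competitor with a diverging number of random initial carriers. When the competitor satisfies (12) and the initial densities are small positive constants, the necessary rate is superlinear in the spreading rate of the target, so comparing ESRs does not give a safe curing policy.

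We have not bounded the time until the last carrier of the target recovers, and our value of $\delta^*$ is not sharp. It also remains open whether the threshold becomes linear in $\zeta_2$ when the competitor's ESR is large.
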